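\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\biboptions{numbers,sort&compress}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{asm}{Assumption}[section]
\newtheorem{defin}{Definition}[section]
\theoremstyle{definition}
\newtheorem{exm}{Example}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\begin{frontmatter}
\title{On the optimal complexity of greedy block nonlinear Kaczmarz methods with momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Jiang, Bao, Xing and Li showed that greedy block nonlinear Kaczmarz methods with a small momentum parameter converge linearly when the tangential cone constant is below $1/2$ and a null space condition holds. Their iteration bound is at least proportional to $\Gamma=m\alpha/\sigma_{\min}^2$, a squared condition number of the Jacobian. We give two methods with momentum that use the same maximum residual rule, converge for every cone constant below $1$, and need no null space or rank condition. The first uses a block projection and halves the maximum residual in $O(\Gamma^{1/3})$ iterations, which we prove to be optimal for greedy block methods. The second is pseudoinverse-free, has the same order of cost per iteration as the earlier methods, and needs $O(\Gamma^{1/2})$ iterations up to logarithmic factors. The Jacobian is only assumed to be continuous.
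\end{abstract}
\begin{keyword}
Nonlinear equations; Greedy block Kaczmarz method; Momentum; Tangential cone condition; Iteration complexity
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec1}
We study row-action methods for the system
\begin{equation}\label{eq:sys}
f(x)=0,
\end{equation}
where $f=(f_1,\dots,f_m)^T:\mathcal D\subseteq\R^n\to\R^m$ is of class $C^1$ and has a zero $x^\dagger$. If $\alpha$ bounds the squared norms of the rows of the Jacobian, the conditioning of \eqref{eq:sys} is measured by
\[
\Gamma=\frac{m\alpha}{\sigma_{\min}^2(f'(x^\dagger))}\ge1 .
\]

For linear systems, Kaczmarz's method \cite{K37} projects onto one equation at a time. Strohmer and Vershynin \cite{SV09} proved a linear rate for a random choice of equations. Bai and Wu \cite{BW18} and Niu and Zheng \cite{NZ20} studied greedy and greedy block choices. Loizou and Richt\'arik \cite{LR20} analyzed heavy ball momentum, and Liu and Wright \cite{LW16} applied Nesterov's acceleration to the randomized method.

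For nonlinear systems, Wang et al.\ \cite{W22} analyzed randomized Kaczmarz methods under a componentwise tangential cone condition with constant $\xi<1/2$. Maximum residual and block versions are due to Zhang, Wang and Zhao \cite{Z23}. Lv et al.\ \cite{Lv24} avoided the pseudoinverse by aggregating the selected rows, and Ye and Yin \cite{YY24} weighted the rows by the power $q-1$ of their residuals. Jiang, Bao, Xing and Li \cite{JBXL} added a heavy ball term and proved linear convergence under a null space condition. Their iteration bound is at best of order $m^{q-2}\Gamma$ and does not improve with momentum. More recently, Ding, Wang and Zou \cite{DWZ} chose the step size and the momentum adaptively. Their Theorem 3.10 gives an improved convergence factor for $\xi<1/2$ under the same null space condition, if in addition the selected blocks are well conditioned and further conditions hold along the iteration. For the double-block method of Bao et al.\ \cite{BLXL}, the guaranteed decrease per step is again proportional to $\sigma_{\min}^2/m$. To our knowledge, no general bound with an exponent of $\Gamma$ below one has been published for a greedy block nonlinear Kaczmarz method. The acceleration results for quasar-convex functions \cite{HSS} and for Gauss--Newton methods \cite{YG} do not supply one, since they use all rows and need Lipschitz derivatives.

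We keep the maximum residual rule of \cite{JBXL} and change the way in which momentum enters. This gives a block projection method (MRBNK-a) and a pseudoinverse-free weighted method (MRWNK-a). In the following comparison the error bound decays like $2^{-k/T}$, the constant $\xi$ and the parameter of the greedy rule are fixed, and $L=\ln(2m\Gamma)$.
\begin{center}
\begin{tabular}{lcccc}
\toprule
 & cone constant & null space condition & pseudoinverse-free & order of $T$\\
\midrule
\cite[Theorems 3.1, 3.2]{JBXL} & $\xi<1/2$ & yes & yes & $m^{q-2}\Gamma$\\
MRWNK-a, Theorem \ref{thm2} & $\xi<1$ & no & yes & $\sqrt{\Gamma L}+L$\\
MRBNK-a, Theorem \ref{thm1} & $\xi<1$ & no & no & $\Gamma^{1/3}$\\
\bottomrule
\end{tabular}
\end{center}
Neither the exponent $1/3$ nor the range $\xi<1$ can be improved. Both rates also hold locally, with no cone condition, near any zero at which the Jacobian has full column rank.

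Several ingredients come from earlier work. Projections onto sets derived from the cone condition are used by Leit\~ao and Svaiter \cite{LS16}, who allow $\xi<1$, and by Wald and Schuster \cite{WS17}. Our coupling of projections with momentum follows Lan's accelerated level method \cite{Lan15}. In convex optimization, the counterparts of our two exponents arise from ball oracle acceleration \cite{C20} and from smoothing \cite{N05}. Here the residual norm is not convex and the Jacobian has no prescribed modulus of continuity. For MRBNK-a we replace convexity by an argument on a single row. For MRWNK-a we start from the flatness of the zero sets of the $f_i$, noted by Gao and Chen \cite{GC23}, and build a convex potential from all their level sets.

Section \ref{sec2} reviews the methods on which we build. Section \ref{sec3} presents the new methods and their rates. Section \ref{sec4} gives the lower bound and two examples, and Section \ref{sec5} concludes. Two proofs are placed in the appendices.

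\section{Notations and Preliminaries}\label{sec2}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_q$ for the $\ell_q$ norm, $[m]=\{1,\dots,m\}$ and $[t]_+=\max\{t,0\}$. The null space and the smallest nonzero singular value of a matrix $A$ are $\mathcal N(A)$ and $\sigma_{\min}(A)$. The $i$th row of the Jacobian is $f_i'(x)$, and a subscript $\tau\subseteq[m]$ selects rows. The closed ball with center $x^\dagger$ and radius $r$ is $B_r$. The projection $P_C$ onto a nonempty closed convex set $C$ satisfies
\begin{equation}\label{eq:proj}
\|P_C(u)-p\|^2+\|P_C(u)-u\|^2\le\|u-p\|^2,\qquad p\in C .
\end{equation}

\subsection{The weighted nonlinear Kaczmarz method with heavy ball momentum}
For $\rho\in(0,1)$, the maximum residual rule selects
\begin{equation}\label{eq:tau}
\tau_k=\{i\in[m]:|f_i(x_k)|^2\ge\rho\mu_k^2\},\qquad \mu_k=\|f(x_k)\|_\infty .
\end{equation}
With $q\ge2$ and $\eta_k^{(i)}=|f_i(x_k)|^{q-2}f_i(x_k)$, the MRWNK-m method of \cite{JBXL} is
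\begin{equation}\label{eq:old}
x_{k+1}=x_k-\frac{\eta_k^Tf_{\tau_k}(x_k)}{\|f'_{\tau_k}(x_k)^T\eta_k\|^2}f'_{\tau_k}(x_k)^T\eta_k+\omega(x_k-x_{k-1}).
\end{equation}
Put $\theta=\rho m^{2-q}/((1+\xi)^2\Gamma)\le1$. Theorem 3.2 of \cite{JBXL} assumes the cone condition of Definition \ref{def} below with $\xi\le1/2$, the inclusion $\mathcal N(f'(x^\dagger))\subseteq\mathcal N(f'(x))$ on $\mathcal D$, and
\[
1+4\omega+4\omega^2-(1-2\xi+3\omega-4\omega\xi)\theta<1 .
\]
Its convergence factor for the squared error is no smaller than the left-hand side, which is at least $1+\omega-(1-2\xi)\theta$. So the theorem requires $\xi<1/2$ and $\omega<1/\Gamma$, and its factor is at least $1-m^{2-q}/\Gamma$. Theorem 3.1 of \cite{JBXL} treats another greedy rule and has the same form, without the factor $\rho$.

\subsection{Momentum in level methods}
Accelerated level methods \cite{Lan15} keep a projected point $u_k$, an average $z_k$ and an evaluation point $x_k$. With a constant parameter $\omega\in(0,1)$, the scheme reads
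\[
x_k=\omega z_k+(1-\omega)u_k,\qquad u_{k+1}=P_{C_k}(u_k),\qquad z_{k+1}=\omega z_k+(1-\omega)u_{k+1},
\]
where $C_k$ is built from a linearization at $x_k$. These relations give $x_{k+1}=z_{k+1}+\omega(z_{k+1}-z_k)$, so $\omega$ is a momentum parameter in the sense of Nesterov \cite{N04}.

\section{Main Results}\label{sec3}
\subsection{Accelerated greedy block Kaczmarz methods}
Fix $\xi\in[0,1)$ and $\rho,\omega\in(0,1)$, and put
\[
\chi=\frac{1+\xi}{1-\xi},\qquad\gamma=\chi^2,\qquad\lambda=1-\omega .
\]
Each row $i\in\tau_k$ defines the half-space
\[
C_k^{(i)}=\{u\in\R^n: f_i(x_k)\,f_i'(x_k)(x_k-u)\ge(1-\xi)f_i(x_k)^2\}.
\]
The MRBNK-a method projects onto their intersection. Its step and its acceptance threshold $\beta$ are
\begin{equation}\label{eq:stepB}
u_{k+1}=P_{C_k}(u_k),\qquad C_k=\bigcap_{i\in\tau_k}C_k^{(i)},\qquad \beta=\tfrac12\min\{1-\sqrt\rho,\ 1/\chi\}.
\end{equation}
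This is a convex quadratic program with $|\tau_k|$ constraints. It needs no further values of $f$ or $f'$.

The MRWNK-a method aggregates the constraints. It uses the weights of \cite{YY24,JBXL}, with each row rescaled to its initial length:
\begin{equation}\label{eq:eta}
\eta_k^{(i)}=\frac{\|f_i'(x_0)\|}{\|f_i'(x_k)\|}\,|f_i(x_k)|^{q-2}f_i(x_k)\quad(i\in\tau_k),\qquad g_k=f'_{\tau_k}(x_k)^T\eta_k .
\end{equation}
It projects onto the single half-space $C_k=\{u:\langle g_k,x_k-u\rangle\ge(1-\xi)\eta_k^Tf_{\tau_k}(x_k)\}$. Its step and threshold are
\begin{equation}\label{eq:stepW}
u_{k+1}=u_k-\frac{\big[(1-\xi)\eta_k^Tf_{\tau_k}(x_k)+\langle g_k,u_k-x_k\rangle\big]_+}{\|g_k\|^2}\,g_k,\qquad\beta=\frac1{4\gamma q}.
\end{equation}
The row norms at $x_0$ are computed once. After that, an iteration needs one residual vector, the rows in $\tau_k$, and $O(m+n|\tau_k|)$ operations, as does \eqref{eq:old}.

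Both methods are given in Algorithm \ref{alg}. The average is updated only when the projection step is short. A long step is useful in itself, because it brings $u_k$ much closer to every solution.

\begin{algorithm}[ht]
\caption{The MRBNK-a and MRWNK-a methods}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $x_0$, $\xi$, $\alpha$, $\rho$, $\omega$, and $q$ for MRWNK-a
\State Set $u_0=z_0=x_0$ and $M=\|f(x_0)\|_\infty$
\For{$k=0,1,2,\dots$}
\State Compute $\mu_k=\|f(x_k)\|_\infty$ and stop if $\mu_k=0$
\State \textbf{if} $\mu_k\le M/2$ \textbf{then} reset $M=\mu_k$ and $u_k=z_k=x_k$ \Comment{restart}
\State Select $\tau_k$ by \eqref{eq:tau}
\State Compute $u_{k+1}$ by \eqref{eq:stepB} for MRBNK-a, or by \eqref{eq:stepW} for MRWNK-a
\State Set $t_k=(1-\omega)\sqrt\alpha\,\|u_{k+1}-u_k\|/\mu_k$
\If{$t_k\le\beta$}
\State $z_{k+1}=\omega z_k+(1-\omega)u_{k+1}$ \Comment{short step}
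\Else
\State $z_{k+1}=z_k$ \Comment{long step}
\EndIf
\State $x_{k+1}=\omega z_{k+1}+(1-\omega)u_{k+1}$
\EndFor
\end{algorithmic}
\end{algorithm}

A \emph{cycle} consists of the iterations from $k=0$, or from a restart, up to but not including the next restart. Within a cycle $M$ is constant and $\mu_k>M/2$. In statements about iteration $k$, the symbols $u_{k+1}$ and $z_{k+1}$ denote the values before a possible reset. If the algorithm stops, we continue $\{x_k\}$ as a constant sequence.

\subsection{Convergence analysis}
\begin{defin}\label{def}
The map $f$ satisfies the tangential cone condition with constant $\xi$ on a set $U$ if
\[
|f_i(x)-f_i(y)-f_i'(x)(x-y)|\le\xi|f_i(x)-f_i(y)|\qquad(i\in[m],\ x,y\in U).
\]
Equivalently, for all such $i,x,y$,
\begin{equation}\label{eq:tcc}
f_i'(x)(x-y)=\vartheta\,\big(f_i(x)-f_i(y)\big)\quad\text{for some }\vartheta\in[1-\xi,1+\xi].
\end{equation}
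\end{defin}

\begin{asm}\label{asm}
There is $r>0$ with the following properties.
\begin{itemize}
\item[(i)] $f(x^\dagger)=0$, $x_0\in B_r$ and $f(x_0)\ne0$.
\item[(ii)] On $B_{2r}\subseteq\mathcal D$, the map $f$ is $C^1$ and satisfies the tangential cone condition with constant $\xi<1$.
\item[(iii)] $\|f_i'(x)\|^2\le\alpha$ for all $i\in[m]$ and $x\in B_r$.
\end{itemize}
\end{asm}
Let $S=\{x\in B_r:f(x)=0\}$. If $f_i'$ vanishes at a point of $B_{2r}$, then \eqref{eq:tcc} shows that $f_i\equiv0$ on $B_{2r}$. Such a row is never selected, so the ratios in \eqref{eq:eta} are defined and positive.

\begin{lem}\label{lem:eb}
Under Assumption \ref{asm}, the number $H=(1+\xi)\sqrt\Gamma$ satisfies
\begin{equation}\label{eq:eb}
\sqrt\alpha\,\dist(x,S)\le H\|f(x)\|_\infty\qquad(x\in B_r).
\end{equation}
\end{lem}
\begin{proof}
Let $A=f'(x^\dagger)$, which is nonzero because $f(x_0)\neq0$. Let $p$ be the projection of $x$ onto $x^\dagger+\mathcal N(A)$. Then $p\in B_r$, and \eqref{eq:tcc} for the pair $(x^\dagger,p)$ gives $f(p)=0$. For the pair $(x^\dagger,x)$ it gives
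\[
\sigma_{\min}(A)\|x-p\|\le\|A(x-x^\dagger)\|\le(1+\xi)\sqrt m\,\|f(x)\|_\infty .\qedhere
\]
\end{proof}
From now on $H$ may be any constant for which \eqref{eq:eb} holds. Since each $f_i$ is $\sqrt\alpha$-Lipschitz on $B_r$, we have $H\ge1$.

\begin{lem}\label{lem:basic}
Under Assumption \ref{asm}, both methods have the following properties.
\begin{itemize}
\item[(i)] They are well defined, and all $u_k,z_k,x_k$ lie in $B_r$. Any two of the points $u_k,z_k,x_k,u_{k+1},z_{k+1}$ are at distance at most $\min\{2r,\,4H\mu_k/\sqrt\alpha\}$.
\item[(ii)] Over each cycle, $\sum t_k^2\le4\lambda^2H^2$. Hence a cycle has at most $4\lambda^2H^2/\beta^2$ long steps.
\item[(iii)] At a short step, $\|f(z_{k+1})-f(x_k)\|_\infty\le\sqrt\alpha\|z_{k+1}-x_k\|=t_k\mu_k$, and
\begin{equation}\label{eq:line}
z_k-z_{k+1}=\lambda(z_k-u_{k+1})=\frac\lambda\omega(z_{k+1}-u_{k+1}).
\end{equation}
\item[(iv)] If every cycle has at most $T$ iterations, then $x_k$ converges to some $x_*\in S$, and
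\begin{equation}\label{eq:rate}
\|x_k-x_*\|\le4H\,2^{-k/T}\|x_0-x^\dagger\|\qquad(k\ge0).
\end{equation}
\end{itemize}
\end{lem}
\begin{proof}
(i) Suppose that $u_k,z_k\in B_r$, so that $x_k\in B_r$, and let $p\in S$. By \eqref{eq:tcc}, $p\in C_k^{(i)}$ for all $i\in\tau_k$. The inequality defining $C_k$ in MRWNK-a is a positive combination of those defining the $C_k^{(i)}$. Thus $p\in C_k$ for both methods, and $\langle g_k,x_k-p\rangle>0$ shows that $g_k\neq0$. By \eqref{eq:proj},
\begin{equation}\label{eq:fejer}
\|u_{k+1}-p\|^2+\|u_{k+1}-u_k\|^2\le\|u_k-p\|^2 .
\end{equation}
All other updates, including restarts, take convex combinations. Induction with $p=x^\dagger$ therefore keeps all points in $B_r$. In the same way, if a cycle starts at $x_c$ and $p\in S$ is nearest to $x_c$, all later points lie in the ball with center $p$ and radius
\begin{equation}\label{eq:radius}
\|x_c-p\|\le HM/\sqrt\alpha ,
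\end{equation}
where $M=\mu_c$. Since $M<2\mu_k$ within the cycle, (i) follows.

(ii) Sum \eqref{eq:fejer} over the cycle for this $p$, and use \eqref{eq:radius} and $\mu_k>M/2$.

(iii) This follows from $x_k=\omega z_k+\lambda u_k$, $z_{k+1}=\omega z_k+\lambda u_{k+1}$ and the Lipschitz bound on $f_i$.

(iv) Number the cycles from $0$. Cycle $j$ starts at an index at most $jT$, with $M\le2^{-j}\sqrt\alpha\|x_0-x^\dagger\|$. By \eqref{eq:radius}, all $x_k$ with $k\ge jT$ lie in a ball of radius $2^{-j}H\|x_0-x^\dagger\|$ centered in $S$. This remains true if the algorithm has stopped earlier. So $\{x_k\}$ is a Cauchy sequence with limit in the closed set $S$, and $j=\lfloor k/T\rfloor$ gives \eqref{eq:rate}.
\end{proof}

It remains to count the short steps. For MRBNK-a, each of them reduces the maximum residual of the average.

\begin{lem}\label{lem:B}
Under Assumption \ref{asm}, every short step of MRBNK-a satisfies
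\[
(1-\beta)\mu_k\le\|f(z_{k+1})\|_\infty\le e^{-\lambda/(2\gamma)}\|f(z_k)\|_\infty .
\]
\end{lem}
\begin{proof}
Put $\nu=\|f(z_{k+1})\|_\infty$. Lemma \ref{lem:basic}(iii) gives $\nu\ge(1-\beta)\mu_k$. Since $\beta\le1/(2\chi)$, it follows that
\begin{equation}\label{eq:gap}
\nu-(1-1/\chi)\mu_k\ge\frac{1/\chi-\beta}{1-\beta}\,\nu\ge\frac{\nu}{2\chi}.
\end{equation}
Choose $i$ with $|f_i(z_{k+1})|=\nu$. Replacing $f_i$ by $-f_i$ does not change the algorithm, so we may assume $f_i(z_{k+1})=\nu$. Then
\[
f_i(x_k)\ge\nu-\beta\mu_k\ge(1-2\beta)\mu_k\ge\sqrt\rho\,\mu_k .
\]
Thus $i\in\tau_k$, and $u_{k+1}\in C_k^{(i)}$ means that $f_i'(x_k)(x_k-u_{k+1})\ge(1-\xi)f_i(x_k)$. By \eqref{eq:tcc},
\[
f_i(u_{k+1})\le(1-1/\chi)f_i(x_k)\le(1-1/\chi)\mu_k .
\]
Hence $f_i(z_{k+1})-f_i(u_{k+1})\ge\nu/(2\chi)$ by \eqref{eq:gap}. Now \eqref{eq:line} and \eqref{eq:tcc} for the pair $(z_{k+1},u_{k+1})$ give
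\[
f_i'(z_{k+1})(z_k-z_{k+1})=\frac\lambda\omega f_i'(z_{k+1})(z_{k+1}-u_{k+1})\ge\frac\lambda\omega(1-\xi)\frac\nu{2\chi}.
\]
Applying \eqref{eq:tcc} to the pair $(z_{k+1},z_k)$, we obtain
\begin{equation}\label{eq:rowgain}
f_i(z_k)-\nu\ge\frac{\lambda}{2\gamma\omega}\,\nu .
\end{equation}
Finally, concavity of the logarithm gives $\ln(1+\frac\lambda{2\gamma\omega})\ge\frac1{2\gamma}\ln(1+\frac\lambda\omega)=\frac1{2\gamma}\ln\frac1\omega\ge\frac\lambda{2\gamma}$.
\end{proof}

The MRWNK-a step controls only a weighted sum of rows, so it needs a different measure of progress. Define
\[
b_i(x)=\frac{\|f_i'(x_0)\|}{\|f_i'(x)\|}f_i'(x)^T,\qquad \hat g(x)=\sum_{i=1}^m|f_i(x)|^{q-2}f_i(x)\,b_i(x),
\]
with $b_i(x)=0$ if $f_i'(x)=0$. Then $\|b_i(x)\|\le\sqrt\alpha$, and $g_k$ is the part of the sum $\hat g(x_k)$ with $i\in\tau_k$. The next lemma, proved in \ref{appA}, says that $q\hat g$ behaves almost like the gradient of a smooth convex function. This is the purpose of the rescaling in \eqref{eq:eta}.

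\begin{lem}\label{lem:F}
Let Assumption \ref{asm} hold and let $q\ge2$.
\begin{itemize}
\item[(i)] $\|f_i'(x)\|\le\chi\|f_i'(y)\|$ for all $x,y\in B_r$ and $i\in[m]$.
\item[(ii)] There is a function $F$ on $B_r$ with $\gamma^{-1}\|f(x)\|_q^q\le F(x)\le\gamma\|f(x)\|_q^q$ such that, for all $x,z,w\in B_r$,
\begin{align}
F(w)-F(z)\le{}&q\langle\hat g(x),w-z\rangle+\frac{2\chi}r\|f(x)\|_q^q\,\|w-z\|\nonumber\\
&+\frac{\gamma q^2}2\sum_{i=1}^m\max\{|f_i(x)|,|f_i(w)|\}^{q-2}\big(f_i(w)-f_i(x)\big)^2.\label{eq:F}
\end{align}
\end{itemize}
\end{lem}

We take $q$ large enough that the second term of \eqref{eq:F} and the rows outside $\tau_k$ are small:
\begin{equation}\label{eq:q}
q\ge\max\Big\{32\chi^3,\ \log_2m,\ 1+\frac{2\ln(40\gamma mH)}{\ln(1/\rho)}\Big\}.
\end{equation}

\begin{lem}\label{lem:W}
Let Assumption \ref{asm} and \eqref{eq:q} hold, and let $\lambda\le1/q$. Every short step of MRWNK-a satisfies
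\[
F(z_{k+1})\ge\frac{\mu_k^q}{2\gamma},\qquad\frac1q\ln\frac{F(z_k)}{F(z_{k+1})}\ge\frac\lambda{8\gamma^2}-16\gamma^2q\,t_k^2 .
\]
\end{lem}
\begin{proof}
Put $P=\|f(x_k)\|_q^q\ge\mu_k^q$ and $\delta=mH\rho^{(q-1)/2}$. By \eqref{eq:q} and the choice of $\beta$,
\begin{equation}\label{eq:small}
m^{1/q}\le2,\qquad5\delta\le\frac1{8\gamma},\qquad\frac{4\chi}q\le\frac1{8\gamma},\qquad2\beta\le\frac1{4\gamma},\qquad 2\beta q\le\frac12 .
\end{equation}
We apply \eqref{eq:F} with $(x,z,w)=(x_k,z_k,z_{k+1})$ and estimate its three terms.

\emph{First term.} H\"older's inequality gives
\begin{equation}\label{eq:holder}
\sum_{i=1}^m|f_i(x_k)|^{q-1}\le m^{1/q}P^{1-1/q}\le2P/\mu_k ,
\end{equation}
so $\|g_k\|\le2\sqrt\alpha P/\mu_k$. From $u_{k+1}\in C_k$, Lemma \ref{lem:F}(i) and $1-\xi\ge1/\chi$ we get
\[
\langle g_k,x_k-u_{k+1}\rangle\ge\frac1\gamma\sum_{i\in\tau_k}|f_i(x_k)|^q\ge\frac{P-m\rho^{q/2}\mu_k^q}\gamma\ge\Big(\frac1\gamma-\delta\Big)P .
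\]
Since $\sqrt\alpha\|z_{k+1}-x_k\|\le\beta\mu_k$, it follows that $\langle g_k,z_{k+1}-u_{k+1}\rangle\ge(1/\gamma-\delta-2\beta)P>0$. By \eqref{eq:line} and $\omega<1$,
\[
\langle g_k,z_{k+1}-z_k\rangle\le-\lambda(1/\gamma-\delta-2\beta)P .
\]
The omitted rows satisfy $\|\hat g(x_k)-g_k\|\le\sqrt\alpha\,m\rho^{(q-1)/2}\mu_k^{q-1}$. Moreover, \eqref{eq:line} and Lemma \ref{lem:basic}(i) give
\begin{equation}\label{eq:move}
\|z_{k+1}-z_k\|\le\lambda\min\{2r,\ 4H\mu_k/\sqrt\alpha\}.
\end{equation}
Hence the first term is at most $-q\lambda(1/\gamma-5\delta-2\beta)P$.

\emph{Second term.} By \eqref{eq:move}, it is at most $4\chi\lambda P$.

\emph{Third term.} Let $h_i=|f_i(x_k)|+\beta\mu_k$, which bounds both $|f_i(x_k)|$ and $|f_i(z_{k+1})|$. By Minkowski's inequality,
\[
(1-2\beta)P^{1/q}\le\|f(z_{k+1})\|_q\le\|h\|_q\le(1+2\beta)P^{1/q}.
\]
Also $(1-2\beta)^q\ge1/2$ and $(1+2\beta)^q\le2$ by \eqref{eq:small}. Therefore
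\begin{equation}\label{eq:comp}
\frac P{2\gamma}\le F(z_{k+1})\le2\gamma P,\qquad\sum_{i=1}^mh_i^{q-2}\le m^{2/q}\|h\|_q^{q-2}\le\frac{8P}{\mu_k^2}.
\end{equation}
This proves the first assertion. With Lemma \ref{lem:basic}(iii), it also bounds the third term by $4\gamma q^2t_k^2P$.

Adding the three estimates and using \eqref{eq:small}, we find
\[
F(z_k)\ge F(z_{k+1})+\frac{q\lambda}{2\gamma}P-4\gamma q^2t_k^2P .
\]
By \eqref{eq:comp}, $F(z_k)/F(z_{k+1})\ge1+a-b\ge(1+a)(1-b)$, where $a=q\lambda/(4\gamma^2)\le1$ and $b=8\gamma^2q^2t_k^2\le1/2$. The inequalities $\ln(1+a)\ge a/2$ and $\ln(1-b)\ge-2b$ finish the proof.
\end{proof}

\begin{thm}\label{thm1}
Let Assumption \ref{asm} hold. For every $\omega\in(0,1)$, each cycle of MRBNK-a has at most
\[
T=\frac{3\gamma}{1-\omega}+\frac{4(1-\omega)^2H^2}{\beta^2}
\]
iterations, and $x_k$ converges to a solution $x_*$ with
\[
\|x_k-x_*\|\le4H\,2^{-k/T}\|x_0-x^\dagger\| .
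\]
For $1-\omega=(\beta/H)^{2/3}$ we have $T\le7\gamma(H/\beta)^{2/3}$. With $H=(1+\xi)\sqrt\Gamma$ this is $O(\Gamma^{1/3})$, where the constant depends only on $\xi$ and $\rho$.
\end{thm}
\begin{proof}
At the start $c$ of a cycle, $\|f(z_c)\|_\infty=M$, and long steps leave the average unchanged. If iteration $k$ is the $j$th short step of the cycle, Lemma \ref{lem:B} gives
\[
M/4\le(1-\beta)\mu_k\le\|f(z_{k+1})\|_\infty\le e^{-j\lambda/(2\gamma)}M .
\]
Thus $j\le2\gamma\ln4/\lambda\le3\gamma/\lambda$. Add the number of long steps from Lemma \ref{lem:basic}(ii), and apply Lemma \ref{lem:basic}(iv). The stated choice of $\omega$ gives $T=(3\gamma+4)(H/\beta)^{2/3}$.
\end{proof}

\begin{thm}\label{thm2}
Let Assumption \ref{asm} and \eqref{eq:q} hold. For every $\omega\in[1-1/q,1)$, each cycle of MRWNK-a has at most
\[
T=\frac{17\gamma^2}{1-\omega}+576\gamma^4q(1-\omega)H^2
\]
iterations, and $x_k$ converges to a solution $x_*$ with
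\[
\|x_k-x_*\|\le4H\,2^{-k/T}\|x_0-x^\dagger\| .
\]
For $1-\omega=(q+6\gamma\sqrt q\,H)^{-1}$ we have $T\le17\gamma^2q+198\gamma^3\sqrt q\,H$. With $H=(1+\xi)\sqrt\Gamma$ and the least $q$ allowed by \eqref{eq:q}, this is $O(\sqrt{\Gamma L}+L)$, where $L=\ln(2m\Gamma)$ and the constant depends only on $\xi$ and $\rho$.
\end{thm}
\begin{proof}
At the start $c$ of a cycle, $F(z_c)\le\gamma mM^q$. Let iteration $k$ be the $j$th short step of the cycle. By Lemma \ref{lem:W}, $F(z_{k+1})\ge(M/2)^q/(2\gamma)$. Since $m\le2^q$ and $2\gamma^2\le2^q$, the ratio $F(z_c)/F(z_{k+1})$ is at most $2^{3q}$. Summing Lemma \ref{lem:W} over the first $j$ short steps and using Lemma \ref{lem:basic}(ii), we get
\[
\frac{j\lambda}{8\gamma^2}-64\gamma^2q\lambda^2H^2\le3\ln2 .
\]
Hence $j\le17\gamma^2/\lambda+512\gamma^4q\lambda H^2$. Since $q\lambda\le1$, the number of long steps is at most
\[
4\lambda^2H^2/\beta^2=64\gamma^2q^2\lambda^2H^2\le64\gamma^4q\lambda H^2 .
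\]
This proves the bound on the length of a cycle, and Lemma \ref{lem:basic}(iv) gives the rate. For the stated $\omega$, the two terms of $T$ are at most $17\gamma^2q+102\gamma^3\sqrt qH$ and $96\gamma^3\sqrt qH$.
\end{proof}

The componentwise cone condition is standard for these methods, but it is restrictive because it forces flat level sets \cite{GC23}. Near a regular zero it can be dropped. The proof of the next theorem is in \ref{appB}.

\begin{thm}\label{thm3}
Let $f$ be $C^1$ with $\|f_i'\|^2\le\alpha$ for all $i$ near a zero $x^\dagger$, and let $f'(x^\dagger)$ have full column rank. Choose any $\xi\in(0,1)$ as a parameter of the algorithm, put $H=(1+\xi)\sqrt\Gamma$, and fix the other parameters as in Theorem \ref{thm1} or \ref{thm2}. Then there is $r>0$ such that the conclusions of that theorem hold for every $x_0\in B_r$, with $x_*=x^\dagger$.
\end{thm}

\begin{rem}
Theorem \ref{thm1} uses the cone condition only on $B_r$. The larger ball is needed only for Lemma \ref{lem:F}(ii). If the null space condition of \cite{JBXL} also holds, then $x_k-x_0\perp\mathcal N(f'(x^\dagger))$ for all $k$. Since $S=B_r\cap(x^\dagger+\mathcal N(f'(x^\dagger)))$ by \eqref{eq:tcc}, the limit $x_*$ is then the point of $S$ nearest to $x_0$, as in \cite{JBXL}.
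\end{rem}

\begin{rem}
The value of $\sigma_{\min}$ need not be known. Start with the guess $\hat H=1$ and tune the parameters to it. Whenever a cycle exceeds the corresponding bound $T$, double $\hat H$ and repeat that cycle. Since \eqref{eq:eb} remains true when $H$ is increased, at most $\lceil\log_2H\rceil$ cycles are discarded and $\hat H\le2H$ throughout. Relative error $\varepsilon$ is therefore still reached in $O(T\ln(4H/\varepsilon))$ iterations. By Lemma \ref{lem:F}(i), one may take $\alpha=\gamma\max_i\|f_i'(x_0)\|^2$. So only an upper bound $\xi<1$ for the cone constant has to be supplied, and $\xi=1/2$ serves throughout the range considered in \cite{JBXL}.
\end{rem}

\begin{rem}
The proof of Theorem \ref{thm1} is unchanged if $C_k$ is replaced by a closed convex subset that contains $S$. For a linear system and $\xi=0$, one may take $\{u:f_{\tau_k}(u)=0\}$. Then \eqref{eq:stepB} becomes the usual block Kaczmarz step with the pseudoinverse.
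\end{rem}

\section{Lower bound and examples}\label{sec4}
A greedy rule never selects a row whose residual is zero. Consequently \eqref{eq:old}, Algorithm \ref{alg} and the greedy methods of \cite{NZ20,Z23,Lv24,YY24,DWZ} all satisfy
\begin{equation}\label{eq:span}
x_{k+1}\in x_0+\operatorname{span}\{f_i'(x_j)^T:\ 0\le j\le k,\ f_i(x_j)\ne0\}.
\end{equation}
This class allows arbitrary weights, step sizes, block solves and memory. The following variant of the classical chain construction \cite[Section 2.1]{N04} applies to all of it.

\begin{thm}\label{thm4}
For every integer $N\ge1$ there is a nonsingular linear system with $m=n=4N$ and $4N\le\Gamma\le128N^3$ such that every sequence with $x_0=0$ and \eqref{eq:span} satisfies
\[
\|f(x_k)\|_\infty\ge\tfrac23\|f(x_0)\|_\infty,\qquad\|x_k-x^\dagger\|>\tfrac12\|x_0-x^\dagger\|\qquad(0\le k<N).
\]
Thus halving the maximum residual or the error takes at least $\Gamma^{1/3}/6$ iterations, and the cycle length in Theorem \ref{thm1} has the optimal order in $\Gamma$.
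\end{thm}
\begin{proof}
Write $x^{(i)}$ for the coordinates of $x$, with $x^{(0)}=0$. Let $f_i(x)=x^{(i)}-x^{(i-1)}-c_i$, where $c_i=1$ for $i\le2N$ and $c_i=0$ otherwise. Then $\alpha=2$, $\|f(0)\|_\infty=1$, and the solution has coordinates $\min\{i,2N\}$. The inverse of the Jacobian $A$ is the lower triangular matrix of ones, whose norm is at most $n$. Hence
\[
n\le\|A\|_F^2/\sigma_{\min}^2(A)\le\Gamma\le2n^3 .
\]

Suppose that $x_0,\dots,x_k$ are supported on the first $2N+k$ coordinates. Then $f_i(x_j)=0$ for $j\le k$ and $i>2N+k+1$. By \eqref{eq:span}, $x_{k+1}$ is supported on the first $2N+k+1$ coordinates. By induction, $x_k^{(i)}=0$ whenever $k<N$ and $i\ge3N$. For such $k$ we have $\sum_{i\le3N}f_i(x_k)=-2N$, which proves the first inequality. The second follows from $\|x_k-x^\dagger\|^2\ge(N+1)(2N)^2$ and $\|x^\dagger\|^2\le4N(2N)^2$.
\end{proof}

\begin{exm}[Block projections alone do not accelerate]
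Let $f(x)=Ax$ on $\R^2$, where $A$ has two unit rows at an angle $\phi\in(0,\pi/2)$. Then $\Gamma=2/(1-\cos\phi)$. Start from a nonzero point that satisfies one equation. A greedy block projection without momentum or relaxation always selects just the other equation, and multiplies the error by $\cos\phi=1-2/\Gamma$. It therefore needs order $\Gamma$ iterations to halve the error.
\end{exm}

\begin{exm}[The range $\xi<1$ is sharp]
Let $f(x)=x|x|^{1/2}-1$ on $\R$. For $y\ne x$,
\[
\frac{f(x)-f(y)}{x-y}\ge\frac34|x|^{1/2}=\frac12f'(x)\ge0 .
\]
This is clear for $x=0$, and otherwise scaling and symmetry reduce it to $x=1$. The quotient is then at least $1$ for $y\ge0$. For $y=-s<0$ it equals $(1+s^{3/2})/(1+s)$, which is at least $3/4$ because $s-s^{3/2}\le4/27$. So the cone condition holds with $\xi=1$. Since $f'(0)=0$, every sequence satisfying \eqref{eq:span} with $x_0=0$ stays at $0$, which is not a solution.
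\end{exm}

\section{Conclusion}\label{sec5}
For a fixed tangential cone constant below one, the optimal worst-case number of greedy block iterations needed to halve the maximum residual is of order $\Gamma^{1/3}$. The MRBNK-a method attains it with the maximum residual rule and no rank or null space condition. The pseudoinverse-free MRWNK-a method reduces the bound $m^{q-2}\Gamma$ of \cite{JBXL} to $\Gamma^{1/2}$, up to logarithms, at the same order of cost per iteration. These results concern Algorithm \ref{alg} and make no new claim of convergence for the heavy ball iteration \eqref{eq:old}. We have not optimized the constants or tested the methods numerically. It remains open whether a method with the cost per iteration of MRWNK-a can reach the exponent $1/3$.

\appendix
\renewcommand{\theequation}{\Alph{section}.\arabic{equation}}
\section{The proof of Lemma \ref{lem:F}}\label{appA}
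Rows that vanish identically contribute nothing. Fix any other row, and write $\varphi=f_i$ and $b=b_i$. Then $\varphi'$ does not vanish on $B_{2r}$. We construct a function $F_i$ for this row and take $F=\sum_iF_i$.

\emph{Step 1: the length of the gradient.} Let $y_+$ and $y_-$ maximize and minimize $\varphi$ on $B_r$, and put $\Omega=\varphi(y_+)-\varphi(y_-)>0$. For $x\in B_r$, \eqref{eq:tcc} gives
\begin{equation}\label{eq:osc}
(1-\xi)\Omega\le\varphi'(x)(y_+-x)+\varphi'(x)(x-y_-)=\varphi'(x)(y_+-y_-)\le2r\|\varphi'(x)\|.
\end{equation}
Next let $p_\pm=x^\dagger\pm r\varphi'(x)^T/\|\varphi'(x)\|$. The numbers $\varphi'(x)(p_+-x)$ and $\varphi'(x)(x-p_-)$ are nonnegative, and their sum is $2r\|\varphi'(x)\|$. By \eqref{eq:tcc},
\[
2r\|\varphi'(x)\|\le(1+\xi)\big(\varphi(p_+)-\varphi(p_-)\big)\le(1+\xi)\Omega .
\]
Together with \eqref{eq:osc}, this proves (i).

\emph{Step 2: the direction of the gradient.} We claim that
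\begin{equation}\label{eq:normal}
\|b(x)-b(y)\|\le\frac{2\chi}r|\varphi(x)-\varphi(y)|\qquad(x,y\in B_r).
\end{equation}
Assume $b(x)\ne b(y)$, and put $v=(b(x)-b(y))/\|b(x)-b(y)\|$ and $\Delta=\varphi(y)-\varphi(x)$. Since $\|b(x)\|=\|b(y)\|$,
\[
\langle b(x),v\rangle=-\langle b(y),v\rangle=\tfrac12\|b(x)-b(y)\| .
\]
In particular $\varphi'(y)v<0$. The points $y\pm rv$ lie in $B_{2r}$, so \eqref{eq:tcc} gives $\varphi(y+rv)\le\varphi(y)\le\varphi(y-rv)$. The functions $s\mapsto s\pm\xi|s|$ are increasing. Hence the cone condition at $x$ yields
\[
\varphi'(x)(y+rv-x)\le\Delta+\xi|\Delta|,\qquad\varphi'(x)(y-rv-x)\ge\Delta-\xi|\Delta| .
\]
Subtracting gives $r\varphi'(x)v\le\xi|\Delta|$. By (i), $\langle b(x),v\rangle\le\chi\varphi'(x)v$, and \eqref{eq:normal} follows.

\emph{Step 3: the potential.} By \eqref{eq:osc}, $\varphi$ is strictly increasing along the segment from $y_-$ to $y_+$. For each $s$ in the interval $I=\varphi(B_r)$, which contains $0$, let $y_s$ be the point of this segment with $\varphi(y_s)=s$. It depends continuously on $s$. Define the affine function $\ell_s(x)=\langle b(y_s),x-y_s\rangle$. By \eqref{eq:tcc} and (i), for $x\in B_r$,
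\begin{equation}\label{eq:ell}
\ell_s(x)=\vartheta\,(\varphi(x)-s)\quad\text{for some }\vartheta\in\Big[\frac{1-\xi}\chi,(1+\xi)\chi\Big]\subseteq[\gamma^{-1},\gamma].
\end{equation}
For $a\in I$ define, with oriented integrals,
\[
\Phi(a,x)=q(q-1)\int_0^a|s|^{q-2}\ell_s(x)\,ds,\qquad F_i(x)=\Phi(\varphi(x),x).
\]
The identity
\begin{equation}\label{eq:int}
q(q-1)\int_0^a|s|^{q-2}(a-s)\,ds=|a|^q
\end{equation}
and \eqref{eq:ell} give $\gamma^{-1}|\varphi(x)|^q\le F_i(x)\le\gamma|\varphi(x)|^q$. For $y\in B_r$ and $a\in I$, \eqref{eq:ell} also gives
\begin{equation}\label{eq:breg}
0\le F_i(y)-\Phi(a,y)=q(q-1)\int_a^{\varphi(y)}|s|^{q-2}\ell_s(y)\,ds
\le\frac{\gamma q^2}2\max\{|a|,|\varphi(y)|\}^{q-2}(\varphi(y)-a)^2 .
\end{equation}
In particular, $F_i$ is the maximum of the affine functions $\Phi(a,\cdot)$ and is convex.

Now take $a=\varphi(x)$. We have
\[
\Phi(a,w)-\Phi(a,z)=q(q-1)\int_0^a|s|^{q-2}\langle b(y_s),w-z\rangle\,ds .
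\]
By \eqref{eq:normal}, $\|b(y_s)-b(x)\|\le2\chi|a-s|/r$. Replacing $b(y_s)$ by $b(x)$ and using \eqref{eq:int}, we obtain
\[
\Phi(a,w)-\Phi(a,z)\le q|a|^{q-2}a\,\langle b(x),w-z\rangle+\frac{2\chi}r|a|^q\|w-z\| .
\]
Combine this with the upper bound in \eqref{eq:breg} at $y=w$ and the lower bound at $y=z$. Summing over the rows proves \eqref{eq:F}.\qed

\section{The proof of Theorem \ref{thm3}}\label{appB}
Let $\zeta>0$ be small, depending only on the fixed parameters. Choose $r$ so that $\|f_i'(x)\|^2\le\alpha$ and $\|f_i'(x)-f_i'(y)\|\le\zeta\sqrt\alpha$ for all $i$ and all $x,y\in B_r$. Then
\begin{equation}\label{eq:lin}
|f_i(w)-f_i(z)-f_i'(x)(w-z)|\le\zeta\sqrt\alpha\,\|w-z\|\qquad(x,z,w\in B_r).
\end{equation}
The proofs of Theorems \ref{thm1} and \ref{thm2} use the cone condition only through the lemmas. We replace each use in turn.

\emph{Lemma \ref{lem:eb}.} Full column rank and \eqref{eq:lin} give
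\[
\sqrt{\alpha/\Gamma}\,\|x-x^\dagger\|\le\|f'(x^\dagger)(x-x^\dagger)\|_\infty\le\|f(x)\|_\infty+\zeta\sqrt\alpha\,\|x-x^\dagger\|.
\]
For $\zeta\le\Gamma^{-1/2}-H^{-1}$, this proves \eqref{eq:eb} with $S=\{x^\dagger\}$.

\emph{Lemma \ref{lem:basic}.} Let $\zeta H\le\xi\sqrt\rho$. For $x_k\in B_r$ and $i\in\tau_k$,
\[
|f_i(x_k)-f_i'(x_k)(x_k-x^\dagger)|\le\zeta H\mu_k\le\xi|f_i(x_k)| .
\]
Hence $x^\dagger\in C_k^{(i)}$ and $\|f_i'(x_k)\|\ge(1-\xi)\sqrt{\rho\alpha}/H$. Since $\chi>1$, it follows for small $\zeta$ that
\begin{equation}\label{eq:ratio}
\chi^{-1}\le\|f_i'(x_0)\|/\|f_i'(x_k)\|\le\chi\qquad(i\in\tau_k).
\end{equation}
The proof of Lemma \ref{lem:basic} now applies unchanged.

\emph{Lemma \ref{lem:B}.} The inequality \eqref{eq:gap} and the fact that $i\in\tau_k$ do not use the cone condition. By \eqref{eq:lin} and $u_{k+1}\in C_k^{(i)}$,
\[
f_i'(x_k)(z_{k+1}-u_{k+1})\ge\big(\nu-f_i(x_k)-\zeta\mu_k\big)+(1-\xi)f_i(x_k)\ge\nu-(\xi+\zeta)\mu_k .
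\]
Using \eqref{eq:lin} again, with \eqref{eq:line} and $\sqrt\alpha\|z_{k+1}-u_{k+1}\|\le4H\mu_k$, we get
\[
f_i(z_k)-\nu\ge\frac\lambda\omega\big(\nu-(\xi+5\zeta H)\mu_k\big).
\]
For small $\zeta$ we have $\xi+5\zeta H\le2\xi/(1+\xi)=1-1/\chi$. Then \eqref{eq:gap} gives \eqref{eq:rowgain}, and the lemma follows.

\emph{Lemmas \ref{lem:F} and \ref{lem:W}.} The proof of Lemma \ref{lem:W} uses Lemma \ref{lem:F}(i) only in the form \eqref{eq:ratio}. In place of (ii), take $F=\|f\|_q^q$. Convexity of $|\cdot|^q$ and Taylor's formula at $f_i(x)$ bound $F(w)-F(z)$ by
\[
q\sum_{i=1}^m|f_i(x)|^{q-2}f_i(x)\big(f_i(w)-f_i(z)\big)
\]
plus the third term of \eqref{eq:F}. By \eqref{eq:lin} and $\|b_i(x)-f_i'(x)^T\|\le\zeta\sqrt\alpha$, inequality \eqref{eq:F} therefore holds with its second term replaced by
\[
2q\zeta\sqrt\alpha\,\|w-z\|\sum_{i=1}^m|f_i(x)|^{q-1}.
\]
At a short step, \eqref{eq:holder} and \eqref{eq:move} bound this by $16q\zeta H\lambda P$. For $\zeta\le1/(4qH)$ it is at most $4\chi\lambda P$, which is the bound used in Lemma \ref{lem:W}. The rest of the argument is unchanged.\qed

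\end{document}
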